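# A Strongly Convergent Cyclic Algorithm for the Split Common Fixed Point Problem with a Regular Nonlinear Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Peng and Liu proved weak convergence of a cyclic algorithm for the split common fixed point problem of continuous, demiclosed, demicontractive mappings linked by a bounded linear operator $A$. We remove the linearity of $A$. The operator is continuous, need not be differentiable, and is locally approximated by continuously varying linear operators with relative error $\varepsilon$. If the linearized problems are regular with modulus $\kappa$ throughout the first common fixed point set, and $\kappa\varepsilon<1$, then a restarted cyclic algorithm with fixed storage converges in norm to a solution from every starting point. The demicontractive mappings need not be continuous, and $\kappa,\varepsilon$ need not be known. For linear $A$ with known adjoint, the new hypotheses reduce to solvability. The bound $1$ cannot be raised for any deterministic method that accesses $A$ only through its values and the given approximations.

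**Keywords:** split common fixed point problem, demicontractive mapping, nonlinear operator, strong convergence.

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces. Given closed convex sets $C\subset H_1$, $Q\subset H_2$ and a bounded linear operator $A:H_1\to H_2$, the split feasibility problem of Censor and Elfving [5] asks for $x\in C$ with $Ax\in Q$. Byrne's CQ algorithm [2] solves it by projecting onto $C$ and $Q$. In the split common fixed point problem (SCFP) of Censor and Segal [6], the sets are accessible only through mappings $U_i:H_1\to H_1$ and $T_j:H_2\to H_2$:

$$\text{find } x^*\in C:=\bigcap_{i=1}^p \operatorname{Fix}(U_i)\quad\text{with}\quad Ax^*\in Q:=\bigcap_{j=1}^r \operatorname{Fix}(T_j).\tag{1.1}$$

Moudafi [12] treated demicontractive mappings when $p=r=1$. Tang, Peng and Liu [17] extended his method to finite families, using the controls $i(n)=n\ (\mathrm{mod}\ p)+1$ and $j(n)=n\ (\mathrm{mod}\ r)+1$.

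**Algorithm 1.** [17] Starting from $x_0\in H_1$, put
$$u_n=x_n+\gamma A^*(T_{j(n)}-I)Ax_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nU_{i(n)}u_n .$$

**Theorem 1.** [17] *Let $A$ be bounded and linear, and let (1.1) be solvable. Suppose that the $U_i$ and $T_j$ are continuous and demicontractive with constants $\beta$ and $\mu$, and that all $I-U_i$, $I-T_j$ are demiclosed at $0$. If $0<\gamma<(1-\mu)/\|A\|^2$ and $\alpha_n\in(\delta,1-\beta-\delta)$ for some $\delta>0$, then Algorithm 1 converges weakly to a solution.*

Wang and Cui [18] removed the continuity assumption. For $p=r=1$, Cui and Wang [7] gave step sizes independent of $\|A\|$, and Cegielski [3] enlarged the range of the parameters. Norm convergence can be obtained from regularity assumptions [4] or from Haugazeau's modification [1, 10]. In all of these results on (1.1), $A$ is linear.

Nonlinear operators have been studied when projections are available. Li, Han and Zhang [11] assume that the proximity function is convex. In finite dimensions, Xu, Chi, Yang and Lange [19] prove stationarity of cluster points, and Drusvyatskiy and Lewis [8] prove local convergence under transversality. The classical methods of Graves [9], Pshenichnyi [14] and Robinson [15] solve a sequence of linearized problems.

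Two obstacles arise for demicontractive mappings. First, replacing $A^*$ by $A'(x_n)^*$ in Algorithm 1 can fail from every non-solution, even for an analytic diffeomorphism of the plane (Proposition 1). Second, demiclosedness supplies no error bound for a linearized problem, so the usual accuracy tests for inexact Newton steps are unavailable. We control those steps by a multiplier instead.

Let $A:H_1\to H_2$ be a mapping, and for each $x$ let $B(x):H_1\to H_2$ be a given bounded linear operator. It may be the derivative of $A$, an approximation to it, or a fixed operator. Write
$$\ell_x(u)=Ax+B(x)(u-x),\qquad R(x,u)=Au-\ell_x(u).$$

**Algorithm 2 (cyclic steps).** Given $x\in H_1$ and $n\ge1$, put $z_0=x$, $b_0=0$. For $m=0,\dots,n-1$ let
$$v_m=(I-U_{i(m)})z_m,\qquad w_m=(I-T_{j(m)})\ell_x(z_m),$$
and let $z_{m+1}$ be the projection of $x$ onto the set of all $u$ satisfying
$$\begin{aligned}
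g_1(u)&:=\langle x-z_m,u-z_m\rangle\le0,\\
g_2(u)&:=\langle v_m,u-z_m\rangle+\tfrac{1-\beta}{2}\|v_m\|^2\le0,\\
g_3(u)&:=\langle B(x)^*w_m,u-z_m\rangle+\tfrac{1-\mu}{2}\|w_m\|^2\le0 .
\end{aligned}\tag{1.2}$$
Take Lagrange multipliers $c_1,c_2,c_3\ge0$ of this projection, so that $x-z_{m+1}=\sum c_l\nabla g_l$ and $c_lg_l(z_{m+1})=0$. Put $b_{m+1}=c_1b_m+c_3w_m$. If (1.2) is inconsistent, put $(z_{m+1},b_{m+1})=(z_m,b_m)$. Return $\mathcal H_n(x)=(z_n,b_n)$.

**Algorithm 3.** Fix $x_0\in H_1$, positive integers $K_n\to\infty$, and numbers $t_k>0$ with $\sum t_k=\infty$. For each $n\ge1$, compute $x_n$ as follows.

1. Let $y_0$ be the first component of $\mathcal H_n(x_0)$, computed with every $T_j$ replaced by $I$.
2. Let $y_1$ be the first component of $\mathcal H_n(y_0)$, and put $e_1=R(y_0,y_1)$.
3. For $k=1,\dots,K_n-1$, let $(z,b)=\mathcal H_n(y_k)$, and let $\theta_k$ be the largest number in $[0,1]$ with
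$$\theta_k\|z-y_k\|^2\le\max\{\langle b,e_k\rangle,0\}.\tag{1.3}$$
Put $d_k=\theta_k(z-y_k)$ and
$$\sigma_k=\frac{t_k}{\max\{t_k,\|d_k\|\}},\quad y_{k+1}=y_k+\sigma_kd_k,\quad e_{k+1}=(1-\sigma_k)e_k+R(y_k,y_{k+1}).\tag{1.4}$$
4. Put $x_n=y_{K_n}$.

Theorem 2 below shows that $\{x_n\}$ converges in norm to a solution under the approximation and regularity conditions (A1)–(A3) with $\kappa\varepsilon<1$. These conditions hold for every problem covered by Theorem 1.

**Remark 1.** Algorithm 2 is Haugazeau's method [1, 10] with one multiplier recorded, and (1.4) is a damped Newton step in the tradition of [9, 14, 15]. The new ingredient is rule (1.3). It bounds the step however inaccurate the inner iteration is, and its effect disappears as that iteration becomes exact. Computing $x_n$ takes $n(K_n+1)$ cyclic steps, each involving a quadratic program in three variables. Only a fixed number of vectors is stored.

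## 2 Preliminaries

We use the following notation:

(i) $\Omega$ is the solution set of (1.1);

(ii) $\Omega(x)=\{u\in C:\ell_x(u)\in Q\}$ is the solution set of the problem linearized at $x$;

(iii) $P_M$ is the projection onto a nonempty closed convex set $M$;

(iv) $\rightharpoonup$ and $\to$ denote weak and norm convergence.

**Definition 1.** A mapping $T$ with fixed points is *$k$-demicontractive*, where $k\in[0,1)$, if
$$\|Tx-q\|^2\le\|x-q\|^2+k\|x-Tx\|^2$$
for all $x$ and all $q\in\operatorname{Fix}(T)$. The mapping $I-T$ is *demiclosed at $0$* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

**Lemma 1.** [17] *If $T$ is $k$-demicontractive, then $\operatorname{Fix}(T)$ is closed and convex, and for all $x$ and all $q\in\operatorname{Fix}(T)$,*
$$\langle x-Tx,q-x\rangle+\tfrac{1-k}{2}\|x-Tx\|^2\le0 .$$

Throughout, the $U_i$ are $\beta$-demicontractive, the $T_j$ are $\mu$-demicontractive, all $I-U_i$ and $I-T_j$ are demiclosed at $0$, and $C,Q$ are nonempty.

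Regularity will be needed only in the directions in which $A$ differs from its linearizations. We therefore fix a normed space $(Y,|\cdot|)$, continuously embedded in $H_2$, and assume throughout:

**(A1)** The mapping $G=A-\ell_{x_0}$ is continuous from $H_1$ into $Y$. Each $B(x)-B(x_0)$ is a bounded operator from $H_1$ into $Y$, and it depends continuously on $x$ in the corresponding operator norm.

For $Y=H_2$, this just says that $A$ and $B$ are continuous. For linear $A$ and $B\equiv A$, we may take $Y=\{0\}$. Since
$$\ell_x(u)=\ell_{x_0}(u)+G(x)+(B(x)-B(x_0))(u-x),$$
the mapping $R:H_1\times H_1\to Y$ is continuous, and
$$|\ell_x(u)-\ell_{\bar x}(u)|\to0\ \text{ as }x\to\bar x,\ \text{ uniformly for bounded }u.\tag{2.1}$$
For $b\in H_2$ put $N(b)=\sup\{\langle b,w\rangle:w\in Y,\ |w|\le1\}$. This is finite, and $\pm\langle b,e\rangle\le N(b)|e|$ for $e\in Y$.

**Definition 2.** Let $\kappa>0$. A point $x\in H_1$ is *$\kappa$-regular*, with radius $s>0$, if for every $w\in Y$ with $|w|\le1$ there is $u\in C$ such that
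$$\|u-x\|\le\kappa s,\qquad \ell_x(u)+sw\in Q .$$

This is a quantitative form, relative to $Y$, of Robinson's condition [16]. Taking $w=0$ shows that the closed convex set $\Omega(x)$ is nonempty and that $\operatorname{dist}(x,\Omega(x))\le\kappa s$. The next lemma uses standard arguments from stability theory.

**Lemma 2.** *Let $\bar x$ be $\kappa$-regular.*

(i) *If $\bar x\in C$, $e\in Y$ and $A\bar x-e\in Q$, then $\operatorname{dist}(\bar x,\Omega(\bar x))\le\kappa|e|$.*

(ii) *For each $\kappa'>\kappa$, all points in some neighbourhood of $\bar x$ are $\kappa'$-regular with a common radius.*

*Proof.* Let $s$ be the radius at $\bar x$.

(i) If $e=0$, then $\bar x\in\Omega(\bar x)$. Otherwise take $u$ from Definition 2 for $w=e/|e|$, and put $\lambda=|e|/(|e|+s)$. Then $u'=\bar x+\lambda(u-\bar x)\in C$ and
$$\ell_{\bar x}(u')=(1-\lambda)(A\bar x-e)+\lambda(\ell_{\bar x}(u)+sw)\in Q.$$
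Moreover, $\|u'-\bar x\|\le\lambda\kappa s\le\kappa|e|$.

(ii) Fix $s'\in(\kappa s/\kappa',s)$. By (2.1), every $x$ sufficiently near $\bar x$ satisfies $\|x-\bar x\|\le\kappa's'-\kappa s$ and
$$|\ell_x(u)-\ell_{\bar x}(u)|\le s-s'\quad\text{whenever }\|u-\bar x\|\le\kappa s .$$
For such an $x$, consider
$$Z=\{q-\ell_x(u):q\in Q,\ u\in C,\ \|u-x\|\le\kappa's'\}.$$
This set is convex. It is closed, being the sum of a weakly closed set and a weakly compact set. For $|w|\le1$, the point $u$ from Definition 2 gives $sw+\ell_{\bar x}(u)-\ell_x(u)\in Z$. Hence
$$\sup_{\zeta\in Z}\langle b,\zeta\rangle\ge sN(b)-(s-s')N(b)=s'N(b)\qquad(b\in H_2).$$
By the separation theorem, $s'w\in Z$ whenever $|w|\le1$. ∎

**Lemma 3.** *Let $\kappa\varepsilon<1$, $\sigma\in(0,1]$, $y^+=y+\sigma d$ and $e^+=(1-\sigma)e+R(y,y^+)$. If $\|d\|\le\kappa|e|$ and $|R(y,y^+)|\le\varepsilon\|y^+-y\|$, then*
$$\|y^+-y\|\le\kappa\sigma|e|\le\frac{\kappa}{1-\kappa\varepsilon}\big(|e|-|e^+|\big).$$

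*Proof.* The first inequality is immediate. The second follows from $|e^+|\le(1-\sigma)|e|+\varepsilon\kappa\sigma|e|$. ∎

## 3 Main Results

We begin with estimates that hold after any number of cyclic steps.

**Lemma 4.** *Let $x$ be $\kappa$-regular with radius $s$. Then (1.2) is always consistent, and for every $m$,*
$$\langle x-z_m,u-z_m\rangle+\langle b_m,q-\ell_x(u)\rangle\le0\qquad(u\in C,\ q\in Q),\tag{3.1}$$
$$\|z_m-x\|\le\kappa s,\qquad N(b_m)\le\kappa\|z_m-x\|.\tag{3.2}$$
*Consequently, in step 3 of Algorithm 3,*
$$\|d_k\|\le\kappa|e_k|\quad\text{whenever $y_k$ is $\kappa$-regular}.\tag{3.3}$$

*Proof.* Inequality (3.1) is trivial for $m=0$. Suppose that it holds for $m$. Together with Lemma 1, it gives, for $u\in C$ and $q\in Q$,
$$g_1(u)+\langle b_m,q-\ell_x(u)\rangle\le0,\qquad g_2(u)\le0,\qquad g_3(u)+\langle w_m,q-\ell_x(u)\rangle\le0 .$$
Taking $q=\ell_x(u)$ shows that every $u\in\Omega(x)$ satisfies (1.2). Thus the system is consistent and $\|z_{m+1}-x\|\le\kappa s$.

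The affine function $\sum c_lg_l$ has gradient $x-z_{m+1}$ and vanishes at $z_{m+1}$. Adding the three inequalities with weights $c_1,c_2,c_3$ therefore gives (3.1) for $m+1$.

For $|w|\le1$, take $u$ from Definition 2 and put $q=\ell_x(u)+sw$ in (3.1). We obtain
$$s\langle b_m,w\rangle\le-\langle x-z_m,u-x\rangle-\|x-z_m\|^2\le\kappa s\|x-z_m\|,$$
which proves (3.2). Finally, (1.3) and (3.2) yield
$$\theta_k\|z-y_k\|^2\le N(b)|e_k|\le\kappa\|z-y_k\|\,|e_k|,$$
and (3.3) follows. ∎

**Lemma 5.** *Let $\bar x$ be $\kappa$-regular, let $x^n\to\bar x$, and put $(z^n,b^n)=\mathcal H_n(x^n)$. Then $\{N(b^n)\}$ is bounded and $z^n\to\bar z:=P_{\Omega(\bar x)}\bar x$.*

*Proof.* Denote the inner iterates of $\mathcal H_n(x^n)$ by $z^n_m$. By Lemmas 2(ii) and 4, there is $M$ such that $\|z^n_m-x^n\|\le M$ and $N(b^n)\le M$ for all large $n$. Evaluating (1.2) at $u=z^n_{m+1}$ gives
$$\|z^n_{m+1}-x^n\|^2\ge\|z^n_m-x^n\|^2+\|z^n_{m+1}-z^n_m\|^2,\tag{3.4}$$
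$$\tfrac{1-\beta}{2}\|v^n_m\|\le\|z^n_{m+1}-z^n_m\|,\qquad \tfrac{1-\mu}{2}\|w^n_m\|\le\|B(x^n)\|\,\|z^n_{m+1}-z^n_m\|.\tag{3.5}$$

Put $\nu=\max\{p,r\}$. By (3.4), there is a block of $\nu$ consecutive indices $m<n$ on which
$$\sum\|z^n_{m+1}-z^n_m\|^2\le M^2/\lfloor n/\nu\rfloor .$$
Let $\hat z^n$ be the first iterate of this block. As $n\to\infty$, the diameter of the block tends to $0$, and by (3.5) so do its residuals $v^n_m,w^n_m$.

Suppose that $\hat z^n\rightharpoonup\hat z$ along a subsequence. All iterates in the corresponding blocks then converge weakly to $\hat z$. By (2.1), their images under $\ell_{x^n}$ converge weakly to $\ell_{\bar x}(\hat z)$. Every $U_i$ and every $T_j$ is used in each block, so demiclosedness gives $\hat z\in\Omega(\bar x)$. From (3.4) and weak lower semicontinuity of the norm,
$$\liminf_n\|z^n-x^n\|\ge\liminf_n\|\hat z^n-x^n\|\ge\|\bar z-\bar x\|.$$

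On the other hand, (3.1) with $u=\bar z$ and $q=\ell_{\bar x}(\bar z)$ gives
$$\langle x^n-z^n,\bar z-z^n\rangle\le M|\ell_{x^n}(\bar z)-\ell_{\bar x}(\bar z)|\to0 .$$
Hence the right-hand side of
$$\|\bar z-z^n\|^2=\|\bar z-x^n\|^2-\|z^n-x^n\|^2+2\langle x^n-z^n,\bar z-z^n\rangle$$
has nonpositive upper limit. ∎

For a set $S\subset C$, consider the following conditions.

**(A2)** There are $\varepsilon\ge0$, $\tau\in(0,\infty]$ and an open set $D\supset S$ such that $|R(x,u)|\le\varepsilon\|u-x\|$ whenever $x,u\in D$ and $\|u-x\|\le\tau$.

**(A3)** Every point of $S$ is $\kappa$-regular. The radius may depend on the point.

**Theorem 2.** *Under the standing assumptions of Section 2, let (A1)–(A3) hold with $\kappa\varepsilon<1$. Suppose that either*

(a) *$S=C$ and $t_k\le\tau$ for all large $k$; or*

(b) *$\tau=\infty$ and $S=\{x\in C:\|x-P_Cx_0\|\le\rho\}$, where $\operatorname{dist}(P_Cx_0,\Omega(P_Cx_0))\le(1-\kappa\varepsilon)\rho$.*

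*Then $\Omega\neq\emptyset$, and the sequence $\{x_n\}$ of Algorithm 3 converges in norm to a point of $\Omega\cap S$.*

In case (a), the starting point is arbitrary, and $t_k=1/k$ is admissible whatever $\kappa,\varepsilon,\tau$ are.

*Proof.* Fix $k_0\ge1$ such that $t_k\le\tau$ for $k\ge k_0$.

*Step 1: an exact iteration.* Put
$$\bar y_0=P_Cx_0,\qquad \bar y_1=P_{\Omega(\bar y_0)}\bar y_0,\qquad \bar e_1=R(\bar y_0,\bar y_1).$$
For $k\ge1$, put $\bar d_k=P_{\Omega(\bar y_k)}\bar y_k-\bar y_k$ and define $\bar\sigma_k,\bar y_{k+1},\bar e_{k+1}$ by (1.4). We show by induction that
$$\bar y_k\in S,\qquad A\bar y_k-\bar e_k\in Q\qquad(k\ge1).\tag{3.6}$$
In particular, the projections exist.

We have $\bar y_0\in S$, $\bar y_1\in C$ and $A\bar y_1-\bar e_1=\ell_{\bar y_0}(\bar y_1)\in Q$. If (3.6) holds for $k$, then Lemma 2(i) gives
$$\|\bar d_k\|\le\kappa|\bar e_k|.\tag{3.7}$$
By convexity, $\bar y_{k+1}\in C$ and
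$$A\bar y_{k+1}-\bar e_{k+1}=(1-\bar\sigma_k)(A\bar y_k-\bar e_k)+\bar\sigma_k\ell_{\bar y_k}(\bar y_k+\bar d_k)\in Q .$$
This completes the induction in case (a).

In case (b), we add to the induction the inequality
$$\|\bar y_k-\bar y_0\|+\frac{\kappa|\bar e_k|}{1-\kappa\varepsilon}\le\rho .\tag{3.8}$$
Since $\|\bar y_1-\bar y_0\|\le(1-\kappa\varepsilon)\rho$, we have $\bar y_1\in S$. Thus $|\bar e_1|\le\varepsilon\|\bar y_1-\bar y_0\|$, which gives (3.8) for $k=1$. If (3.8) holds for $k$, then (3.7) places $\bar y_{k+1}$ in $S$. Now (A2) and Lemma 3 give (3.8) for $k+1$.

In both cases, Lemma 3 applies for $k\ge k_0$, because $\|\bar y_{k+1}-\bar y_k\|\le t_k\le\tau$. Therefore $|\bar e_k|$ is eventually nonincreasing, $\sum\bar\sigma_k|\bar e_k|<\infty$, and $\sum\|\bar y_{k+1}-\bar y_k\|<\infty$. Thus $\bar y_k\to x^*\in S$. By (3.7),
$$\bar\sigma_k|\bar e_k|\ge\min\{|\bar e_k|,t_k/\kappa\}.$$
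Since $\sum t_k=\infty$, it follows that $|\bar e_k|\to0$. Passing to the limit in (3.6) gives $x^*\in\Omega$.

*Step 2: convergence for fixed $k$.* A superscript $n$ marks quantities used in computing $x_n$. For fixed $k$, they are defined for all large $n$. We claim that
$$y^n_k\to\bar y_k,\qquad |e^n_k-\bar e_k|\to0\qquad(n\to\infty)\tag{3.9}$$
for every $k\ge1$.

When all $T_j$ are replaced by $I$, every point is regular and every linearized solution set equals $C$. Lemma 5 thus gives $y_0^n\to\bar y_0$. A second application, with the original $T_j$, gives $y_1^n\to\bar y_1$. Continuity of $R$ proves (3.9) for $k=1$.

Assume (3.9) for $k$, and put $(z^n,b^n)=\mathcal H_n(y^n_k)$. By Lemma 5, $z^n-y^n_k\to\bar d_k$ and $\{N(b^n)\}$ is bounded. For large $n$, the point $y_k^n$ is regular by Lemma 2(ii). In view of (3.6), we may take $u=\bar y_k$ and $q=A\bar y_k-\bar e_k$ in (3.1). This gives
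$$\langle b^n,e^n_k\rangle\ge\langle z^n-y^n_k,z^n-\bar y_k\rangle+\langle b^n,R(y^n_k,\bar y_k)+e^n_k-\bar e_k\rangle .$$
The right-hand side tends to $\|\bar d_k\|^2$. If $\bar d_k\ne0$, then (1.3) yields $\theta^n_k\to1$. If $\bar d_k=0$, then $\|d_k^n\|\le\|z^n-y_k^n\|\to0$. In either case $d^n_k\to\bar d_k$. The formulas (1.4) are continuous, so (3.9) holds for $k+1$.

*Step 3: the remaining steps.* Choose $\kappa'>\kappa$ with $\kappa'\varepsilon<1$. By Lemma 2(ii), for every sufficiently small $\eta>0$, the closed ball $V$ with centre $x^*$ and radius $\eta$ lies in $D$ and consists of $\kappa'$-regular points. Put
$$\Psi^n_k=\|y^n_k-x^*\|+\frac{\kappa'|e^n_k|}{1-\kappa'\varepsilon}.$$
By Steps 1 and 2, there is $k_1\ge k_0$ such that $K_n\ge k_1$ and $\Psi^n_{k_1}\le\eta$ for all large $n$.

Suppose that $k_1\le k<K_n$ and $\Psi^n_k\le\eta$. Then $y^n_k\in V$, so (3.3) gives $\|d^n_k\|\le\kappa'|e^n_k|$. Consequently $y^n_{k+1}\in V$. Since $\|y^n_{k+1}-y^n_k\|\le t_k\le\tau$, condition (A2) and Lemma 3, with $\kappa'$ in place of $\kappa$, give $\Psi^n_{k+1}\le\Psi^n_k$.

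By induction, $\|x_n-x^*\|\le\Psi^n_{K_n}\le\eta$ for all large $n$. As $\eta$ can be arbitrarily small, $x_n\to x^*$. ∎

The first corollary covers all problems treated in [17, 18]. Strong convergence in this linear case is already attainable by the method of [1].

**Corollary 1.** *If $A$ is bounded and linear, $B\equiv A$ and $\Omega\ne\emptyset$, then Algorithm 3 converges in norm to a solution from every $x_0$.*

*Proof.* Take $Y=\{0\}$, $\varepsilon=0$ and $\tau=\infty$. Since $\Omega(x)=\Omega$, every point is $1$-regular with a sufficiently large radius. Apply Theorem 2(a). ∎

For operators with a uniformly continuous derivative, no smallness condition is needed.

**Corollary 2.** *Let $Y=H_2$, let $A$ be continuously Fréchet differentiable, and let $B=A'$. Suppose that $A'$ is uniformly continuous on $D=\{x:\operatorname{dist}(x,C)<\delta\}$ for some $\delta>0$, and that all points of $C$ are $\kappa$-regular for one $\kappa$. If $t_k\to0$, then Algorithm 3 converges in norm to a solution from every $x_0$.*

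*Proof.* The set $D$ is convex. The mean value inequality gives (A2) with $\varepsilon=1/(2\kappa)$ and some $\tau>0$. Apply Theorem 2(a). ∎

**Remark 2.** The regularity hypothesis of Corollary 2 holds if $C$ is bounded and the sets $Q-\ell_x(C)$, $x\in C$, contain a common ball about $0$. It also holds if $C=H_1$ and the operators $A'(x)$ have right inverses $J_x$ with $\|J_x\|\le c$. In the latter case, fix $q\in Q$ and take $u=x+J_x(q-Ax-sw)$, with $s>\|q-Ax\|$ and $\kappa=2c$.

**Corollary 3.** *Let $A$ and $B$ be continuous. Suppose that $A$ is strictly differentiable at $z\in\Omega$, that $B(z)=A'(z)$, and that*
$$0\in\operatorname{int}\big(Q-Az-A'(z)(C-z)\big).$$
*Then Algorithm 3 converges in norm to a solution for every $x_0$ sufficiently near $z$.*

*Proof.* Take $Y=H_2$. The set
$$Z=\{q-\ell_z(u):q\in Q,\ u\in C,\ \|u-z\|\le1\}$$
is closed and convex. Moving $(u,q)$ towards $(z,Az)$ and using the interior condition shows that $Z$ is absorbing. By Baire's theorem, it contains a ball of some radius $s>0$ about $0$. Hence $z$ is $(1/s)$-regular.

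Put $\kappa=2/s$. By Lemma 2(ii), strict differentiability and continuity of $B$, some open ball $D$ about $z$ consists of $\kappa$-regular points and satisfies the inequality in (A2) with $\varepsilon=1/(2\kappa)$ and $\tau=\infty$. For $x_0$ near $z$ and $y=P_Cx_0$, Lemma 2(i) gives
$$\rho:=2\operatorname{dist}(y,\Omega(y))\le2\kappa\|Ay-Az\|.$$
As $x_0\to z$, we have $y\to z$ and $\rho\to0$. Thus the set $S$ of Theorem 2(b) lies in $D$ when $x_0$ is sufficiently near $z$. ∎

We next show why Algorithm 1 had to be changed.

**Proposition 1.** *There is a problem in $\mathbb R^2$ satisfying the hypotheses of Corollary 2, with $A$ an analytic diffeomorphism, $U_1=I$, $T_1$ analytic and $\Omega=\{0\}$, for which the following holds. If $A^*$ is replaced by $A'(x_n)^*$ in Algorithm 1, then $\|x_n\|$ is strictly increasing for every $x_0\ne0$ and every choice of positive step sizes $\gamma_n$.*

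*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and take $p=r=1$. Put $\psi(s)=s/(1+s)$ and $\delta(s)=s\psi'(s)=s/(1+s)^2$, and define
$$Ax=e^{\mathrm i\psi(\|x\|^2)}x,\qquad T_1y=\frac{y}{1-\mathrm i\delta(\|y\|^2)} .$$
The mapping $A$ has the analytic inverse $y\mapsto e^{-\mathrm i\psi(\|y\|^2)}y$. The mapping $T_1$ is continuous, $\operatorname{Fix}(T_1)=\{0\}$ and $\|T_1y\|\le\|y\|$, so the standing assumptions hold. With $s=\|x\|^2$,
$$A'(x)h=e^{\mathrm i\psi(s)}\big(h+2\mathrm i\psi'(s)\langle x,h\rangle x\big).$$
Since $2\delta(s)\le1/2$, we have $\|A'(x)^{-1}\|\le2$. Also, $A'$ has a limit at infinity and is therefore uniformly continuous. By Remark 2, the hypotheses of Corollary 2 hold.

Writing $\delta=\delta(s)$, we have
$$A'(x)x=(1+2\mathrm i\delta)Ax,\qquad (I-T_1)Ax=\frac{\delta^2-\mathrm i\delta}{1+\delta^2}\,Ax .$$
Therefore
$$\langle x,A'(x)^*(I-T_1)Ax\rangle=-\frac{s\delta^2}{1+\delta^2}<0\qquad(x\ne0).$$
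The iteration is $x_{n+1}=x_n-\gamma_nA'(x_n)^*(I-T_1)Ax_n$, and expanding $\|x_{n+1}\|^2$ proves the claim. ∎

Finally, the bound in $\kappa\varepsilon<1$ cannot be raised, even if a solution is known to exist. By a *deterministic method* we mean a rule that performs an infinite sequence of actions, each determined by the answers received so far. An action either evaluates $A$ at a point or outputs an iterate. The method knows $U_i$, $T_j$ and $B$ completely. The proof uses the resisting oracle technique of [13].

**Theorem 3.** *Let $c>1$, $H_1=H_2=Y=\ell^2$, $p=r=1$, $U_1=I$, $T_1=0$ and $B\equiv I$. Consider all continuous affine $A$ for which $\Omega\ne\emptyset$ and (A1)–(A3) hold with $S=C$, $\tau=\infty$ and $\kappa\varepsilon<c$. No deterministic method produces, for each such $A$, a sequence converging weakly to a solution.*

*Proof.* Choose $a>0$ with $(1+2a)^2<c$. Take orthonormal vectors $f$ and $f^h_l$, where $h\in\{1,2\}$ and $l\ge1$. Put $f^1_0=f^2_0=f$, and define two chains of vectors
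$$g^h_l=a2^{-l}\big(f^h_l-\tfrac14f^h_{l+1}\big),\qquad l\ge0 .$$
Their squared norms sum to $17a^2/6<4a^2$.

We construct $Ax=Ex-af$ with $E$ linear and $\|E\|\le2a$. Such an $A$ satisfies (A1), and (A2) with $\varepsilon=1+2a$. It satisfies (A3) with $\kappa=1+2a$, as one sees by taking $u=x-Ax-sw$ and $s$ large.

While the method runs, we build an orthonormal sequence $\{\phi_k\}$ and define $E$ on it. Start with $E\phi_1=g^1_0$ and $E\phi_2=g^2_0$. At each moment one of the two chains is *active*. At the $n$th action, append finitely many new vectors $\phi_k$, at least one, so that the span contains the $n$th standard basis vector and the queried point, if there is one. Map the new vectors to the next unused members of the active chain. The query can now be answered.

Whatever chains are chosen, $\{\phi_k\}$ becomes an orthonormal basis and $E$ extends to an operator with $\|E\|\le2a$. The resulting $A$ reproduces all the answers.

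For $x\in\ell^2$, let $\xi^h_l$ be its coefficient along the basis vector mapped to $g^h_l$. Put $\xi^h_l=0$ if $g^h_l$ is never used. Comparing coefficients shows that $Ax=0$ exactly when
$$\xi^1_0+\xi^2_0=1,\qquad \xi^h_{l+1}=\tfrac12\xi^h_l\quad(h=1,2;\ l\ge0).$$
At least one chain is used in full, so a solution exists. If chain 1 is eventually always active, every solution has $\langle x,\phi_1\rangle=1$. If chain 2 is eventually always active, every solution has $\langle x,\phi_1\rangle=0$.

Suppose that the method always succeeds. Keep chain 1 active until an output satisfies $\langle x,\phi_1\rangle>2/3$. Then keep chain 2 active until an output satisfies $\langle x,\phi_1\rangle<1/3$, and repeat. Every phase ends, since otherwise the method would fail on the resulting problem. We obtain a solvable problem on which the outputs do not converge weakly, a contradiction. ∎

**Remark 3.** Theorem 3 is compatible with Corollary 1, where the choice $B=A$ makes the exact adjoint available. Theorems 2 and 3 leave the boundary case $\kappa\varepsilon=1$ undecided, and no rate of convergence is claimed.
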